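# Pessimism by Conditioning: A Short Proof of the Pseudo-Loss Guarantee in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the pseudo-loss method of Wang, Krishnamurthy and Slivkins for offline policy optimization in contextual bandits. Their main theorem bounds the risk of the learned policy for all regularization weights at once. Its proof compares the empirical pseudo-loss with its expectation, in both directions and for every policy. We give a shorter proof that avoids this comparison. The confidence interval follows from one three-step bound on a hyperbolic cosine, and the only tail bound used is Markov's inequality. We recover the whole theorem, for discrete and continuous actions, with constants no larger than the original ones.

## 1 INTRODUCTION

Offline policy optimization (OPO) asks for a good decision rule, given only interactions logged by some other rule. The log may say little about some candidate policies, and these can look good by chance. *Pessimism* guards against this by charging each policy for the uncertainty in its estimated risk. Wang, Krishnamurthy and Slivkins (2024), henceforth WKS, proposed a charge called the *pseudo-loss*. It is linear in the policy, so one call to a classification oracle minimizes the penalized objective.

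We give a simpler proof of their main theorem. The theorem holds simultaneously for all weights on the penalty, so it calls for a confidence interval whose width scales as the square root of the *empirical* pseudo-loss. This width is random. WKS first obtain an interval in terms of the *expected* pseudo-loss, and then convert it through a second concentration argument.

Our proof uses the random width directly. Once the contexts and loss functions are fixed, the empirical pseudo-loss is a constant. After scaling, it has two properties:

- It bounds the variance due to the logged actions, so the Chernoff parameter can be tuned to it.
- It is at least 1, so this random parameter never exceeds a fixed value that suits the remaining randomness.

Since $\cosh(\lambda T)$ is nondecreasing in $\lambda\ge0$, the fixed value can then replace the random one. This argument is the single display (A.2).

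As by-products, the data-dependent guarantee no longer involves the smallest logging probability, and the tuned weight is deterministic. Complete proofs appear in Appendix A.

### 1.1 Related work

Pessimistic OPO through variance penalties goes back to Swaminathan and Joachims (2015). The algorithm and theorem studied here are due to WKS, and theirs is the only earlier proof of the theorem that we know. We keep their second-moment calculation, their use of AM–GM to linearize the width, and the usual three-step comparison for pessimistic rules. These steps are written out below.

Gabbianelli et al. (2024) give a very short analysis of a different algorithm, based on implicit exploration, for a hyper-parameter fixed in advance. Sakhi et al. (2024) and Ryu et al. (2025) continue this direction with other estimators. Their guarantees are stronger in several respects, but do not concern the pseudo-loss minimizer.

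**Conditioning on the contexts** is an established technique. Kuzborskij et al. (2021) use it for self-normalized importance weighting, and also let a free parameter depend on the contexts. Closest to our argument is the one-sided PAC-Bayesian bound of Sakhi et al. (2023), whose variance term equals the pseudo-loss when clipping is inactive. It takes a union bound over a grid of Chernoff parameters. Aouali et al. (2023) prove a two-sided bound whose variance term also involves the observed losses. All three pay for the contexts through a separate deviation term. Jin et al. (2022) obtain self-normalized bounds by symmetrization; as we recall it, they too absorb the context fluctuation into a variance proxy that is bounded below.

Using $\cosh$ in Chernoff bounds is classical (e.g., Pinelis, 1994). Our contribution is to combine these ideas into one moment bound that yields the WKS guarantee without a grid or a conversion step.

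## 2 PRELIMINARIES

**Offline data.** Let $\mathcal X$ be a context space and $\mathcal A$ a finite action set; Section 4 treats $\mathcal A=[0,1]$. The pairs $(x_i,\ell_i)$, $i\in[N]$, are i.i.d., with $x_i\in\mathcal X$ and $\ell_i:\mathcal A\to[0,1]$. Given these pairs, actions $a_i\sim\mu(\cdot\mid x_i)$ are drawn independently from a known logging policy $\mu>0$. The learner sees the triples $(x_i,a_i,\ell_i(a_i))$ and is given a finite class $\Pi$ of randomized policies.

**Risk and its estimate.** The risk of a policy $\pi$ and its inverse probability weighting (IPW) estimate are

$$
R(\pi)=\mathbb E\sum_a\pi(a\mid x_1)\,\ell_1(a),\qquad
\widehat R(\pi)=\frac1N\sum_{i=1}^N\frac{\pi(a_i\mid x_i)}{\mu(a_i\mid x_i)}\,\ell_i(a_i).
$$

**Parameters.** With extrema taken over $\pi\in\Pi$, $x\in\mathcal X$ and $a\in\mathcal A$, let

$$
s=\sup\pi(a\mid x),\qquad m=\inf\mu(a\mid x),\qquad B=\sup\frac{\pi(a\mid x)}{\mu(a\mid x)},\qquad \Delta=\max\{\sqrt{s/m},\,B\}.
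$$

WKS write these as $\delta_{\sup}(\Pi)$, $\delta_{\inf}(\mu)$, $\delta_{\sup}(\Pi,\mu)$ and $\Delta(\Pi,\mu)$. We assume $s,B<\infty$, as the bounds are vacuous otherwise. Throughout, fix $\alpha\in(0,1)$ and put

$$
L=\ln(4|\Pi|/\alpha),\qquad \varepsilon=L/N.
$$

## 3 PSEUDO-LOSS

**Definition (WKS).** The pseudo-loss of $\pi$ and its expectation are

$$
\widehat{\mathrm{PL}}(\pi)=\frac1N\sum_{i=1}^N\sum_a\frac{\pi(a\mid x_i)}{\mu(a\mid x_i)},\qquad \mathrm{PL}(\pi)=\mathbb E\,\widehat{\mathrm{PL}}(\pi).
$$

For a weight $\beta>0$, the algorithm returns any

$$
\widehat\pi_\beta\in\operatorname*{argmin}_{\pi\in\Pi}\ \widehat R(\pi)+\beta\,\widehat{\mathrm{PL}}(\pi). \tag{3.1}
$$

### 3.1 Pessimism for all weights at once

Up to a term that does not depend on the policy, the objective (3.1) is an upper confidence bound on the risk.

**Lemma 1.** Let $\Psi_\beta=\varepsilon\max\{3s/(4\beta),\,4B\}$. With probability at least $1-\alpha/2$, for all $\pi\in\Pi$ and all $\beta>0$,

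$$
|\widehat R(\pi)-R(\pi)|\le\beta\,\widehat{\mathrm{PL}}(\pi)+\Psi_\beta. \tag{3.2}
$$

### 3.2 Performance guarantees

**Theorem 2.** There is a deterministic $\beta^\star>0$ such that, with probability at least $1-\alpha$, both of the following hold.

(a) For all $\beta>0$,

$$
R(\widehat\pi_\beta)\le\min_{\pi\in\Pi}\Big\{R(\pi)+2\beta\,\widehat{\mathrm{PL}}(\pi)\Big\}+2\Psi_\beta .
$$

(b) For the weight $\beta^\star$,

$$
R(\widehat\pi_{\beta^\star})\le\min_{\pi\in\Pi}\Big\{R(\pi)+4\sqrt{s\,\varepsilon\,\mathrm{PL}(\pi)}\Big\}+11\,\Delta\,\varepsilon .
$$

This contains the main theorem of WKS (their Section 3.3), including the explicit form in their Appendix A.4. That form has the larger quantity $(3s/(2\beta)+8\Delta)\varepsilon$ in place of $2\Psi_\beta$ in (a). It has $\sqrt{18}$ and $12$ in place of $4$ and $11$ in (b).

Their $O(\cdot)$ statement uses $\ln(|\Pi|/\alpha)$ rather than $L$. It follows as well: the case $|\Pi|=1$ is trivial, and otherwise $L\le3\ln(|\Pi|/\alpha)$.

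## 4 CONTINUOUS ACTIONS

Let $\mathcal A=[0,1]$, and let all policies be given by densities. Read every $\sum_a$ as $\int_0^1 da$. The proofs never use finiteness of $\mathcal A$, so Lemma 1 and Theorem 2 hold unchanged.

The policies that WKS obtain by smoothing with bandwidth $H$ have densities at most $2/H$. Their corollary for such policies is therefore also recovered.

**Corollary 3.** If $s\le2/H$, then on the event of Theorem 2, for all $\pi\in\Pi$ and $\beta>0$,

$$
R(\widehat\pi_\beta)\le R(\pi)+2\beta\,\widehat{\mathrm{PL}}(\pi)+\Big(\frac3\beta+\frac{16}m\Big)\frac{\varepsilon}{H},
$$

$$
R(\widehat\pi_{\beta^\star})\le R(\pi)+6\sqrt{\frac{\varepsilon\,\mathrm{PL}(\pi)}H}+\frac{22\,\varepsilon}{Hm}.
$$

## 5 DISCUSSION

The pseudo-loss need not be close to its expectation in order to implement pessimism. It suffices that $s\,\widehat{\mathrm{PL}}(\pi)$ bounds a conditional variance and is at least 1. The table shows which steps this observation removes.

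| Step | WKS | This proof |
|---|---|---|
| Deviation bounds per policy | Two, for $\widehat R$ and $\widehat{\mathrm{PL}}$ | One, for $\widehat R$ |
| Lower tail of $\widehat{\mathrm{PL}}$ | Every policy | Not used |
| Converting the width from $\mathrm{PL}$ to $\widehat{\mathrm{PL}}$ | Needed; brings $m$ into (a) | Not used |
| Upper tail of $\widehat{\mathrm{PL}}$ | Every policy | One fixed policy, only for (b) |
| Choice of $\beta^\star$ | Best of a data-dependent family indexed by $\Pi$ | One deterministic number |

Removing the conversion also avoids a small slip. In their Appendix A.1, WKS use a bound $|\mathrm{PL}-\widehat{\mathrm{PL}}|\le\mathrm{PL}/2+c$ to replace $\mathrm{PL}$ by $\frac32\widehat{\mathrm{PL}}+c$, whereas it gives only $2\widehat{\mathrm{PL}}+2c$. Only constants are affected, and Theorem 2 confirms those printed for their theorem.

**Limitations.** As in the original result, $\Pi$ is finite and the bounds depend on the class-wide ratio $B$. The weight $\beta^\star$ depends on the unknown distribution, so part (b) is not a tuning procedure.

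## APPENDIX

## A Theoretical analysis

We use the textbook moment bound behind Bernstein's inequality (cf. Boucheron et al., 2013, Ch. 2), and include its proof.

**Lemma 4.** Let $Z_1,\dots,Z_N$ be independent with values in $[0,b]$, and let $D=\sum_i(Z_i-\mathbb EZ_i)$. If $|t|\le1/(2b)$, then

$$
\mathbb E\,e^{tD}\le\exp\big(\tfrac35\,t^2\operatorname{Var}D\big).
$$

*Proof.* For $|u|\le\frac12$, the exponential series gives $e^u\le1+u+\frac{u^2}2\sum_{k\ge0}6^{-k}=1+u+\frac35u^2$. Put $u=t(Z_i-\mathbb EZ_i)$, take expectations, use $1+y\le e^y$, and multiply over $i$. ∎

### A.1 Proof of Lemma 1

Fix $\pi\in\Pi$. Write $v=s\,\widehat{\mathrm{PL}}(\pi)$ and $\rho_i=\pi(a_i\mid x_i)/\mu(a_i\mid x_i)$. Let $\mathcal F$ be the $\sigma$-field generated by all the pairs $(x_i,\ell_i)$. The variables

$$
r_i=\mathbb E[\rho_i\ell_i(a_i)\mid\mathcal F]=\sum_a\pi(a\mid x_i)\ell_i(a)
$$

are i.i.d. in $[0,1]$ with mean $R(\pi)$. Split the error as

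$$
N\big(\widehat R(\pi)-R(\pi)\big)=S+T,\qquad S=\sum_i\big(\rho_i\ell_i(a_i)-r_i\big),\quad T=\sum_i\big(r_i-R(\pi)\big).
$$

Since $\mathbb E[\rho_i\mid\mathcal F]=1$, we have $B\ge1$ and

$$
1\le\mathbb E[\rho_i^2\mid\mathcal F]=\sum_a\frac{\pi(a\mid x_i)^2}{\mu(a\mid x_i)}\le s\sum_a\frac{\pi(a\mid x_i)}{\mu(a\mid x_i)}. \tag{A.1}
$$

Given $\mathcal F$, the variables $\rho_i\ell_i(a_i)$ are independent, and $0\le\rho_i\ell_i(a_i)\le\rho_i\le B$. Summing (A.1) over $i$ therefore gives both $v\ge1$ and $\operatorname{Var}(S\mid\mathcal F)\le Nv$.

Define

$$
w(y)=\max\{\sqrt{3\varepsilon y},\,4B\varepsilon\},\qquad \lambda=\frac{2\varepsilon}{w(v)},\qquad \lambda_0=\frac{2\varepsilon}{w(1)}.
$$

Then $\lambda\le\lambda_0\le1/(2B)\le\frac12$, and both $\lambda^2v$ and $\lambda_0^2$ are at most $4\varepsilon/3$. Hence

$$
\boxed{\ \mathbb E\cosh\big(\lambda(S+T)\big)\ \le\ e^{4L/5}\,\mathbb E\cosh(\lambda T)\ \le\ e^{4L/5}\,\mathbb E\cosh(\lambda_0T)\ \le\ e^{L}.\ } \tag{A.2}
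$$

The three steps are justified as follows.

1. Given $\mathcal F$, both $\lambda$ and $T$ are constants, and Lemma 4 gives $\mathbb E[e^{\pm\lambda S}\mid\mathcal F]\le\exp(\frac35\lambda^2Nv)\le e^{4L/5}$.
2. We have $|\lambda T|\le|\lambda_0T|$ pointwise.
3. The number $\lambda_0$ is deterministic and $\operatorname{Var}T\le N/4$, so Lemma 4 gives $\mathbb Ee^{\pm\lambda_0T}\le e^{L/5}$.

If $|\widehat R(\pi)-R(\pi)|>w(v)$, then $\lambda|S+T|>2L$, and so $\cosh(\lambda(S+T))>e^{2L}/2$. By (A.2) and Markov's inequality, this has probability at most $2e^{-L}=\alpha/(2|\Pi|)$. A union bound over $\Pi$ finishes the proof, because AM–GM gives $w(v)\le\beta\,\widehat{\mathrm{PL}}(\pi)+\Psi_\beta$ for every $\beta>0$. ∎

### A.2 Proof of Theorem 2

**Part (a).** On the event (3.2), for all $\pi\in\Pi$ and $\beta>0$, the definition (3.1) gives

$$
\begin{aligned}
R(\widehat\pi_\beta)&\le\widehat R(\widehat\pi_\beta)+\beta\,\widehat{\mathrm{PL}}(\widehat\pi_\beta)+\Psi_\beta\\
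&\le\widehat R(\pi)+\beta\,\widehat{\mathrm{PL}}(\pi)+\Psi_\beta
\ \le\ R(\pi)+2\beta\,\widehat{\mathrm{PL}}(\pi)+2\Psi_\beta .
\end{aligned}
$$

**Part (b).** Assume $m>0$, since otherwise $\Delta=\infty$. Let $\pi^\circ$ attain the minimum in (b), and define the deterministic quantities

$$
p=\mathrm{PL}(\pi^\circ),\qquad U=\frac{4p}3+\frac{2\varepsilon}m,\qquad \beta^\star=\sqrt{\frac{3s\varepsilon}{4U}} .
$$

The quantity $\widehat{\mathrm{PL}}(\pi^\circ)$ is an average of $N$ i.i.d. terms in $[0,1/m]$. Each has mean $p$, and hence variance at most $p/m$. Lemma 4 with $t=m/2$ and Markov's inequality give

$$
\Pr\big[\widehat{\mathrm{PL}}(\pi^\circ)>U\big]\le\exp\big(\tfrac3{20}Nmp-\tfrac16Nmp-L\big)\le e^{-L}\le\alpha/4 .
$$

So with probability at least $1-\alpha$, both (3.2) and $\widehat{\mathrm{PL}}(\pi^\circ)\le U$ hold. Part (a) then yields

$$
R(\widehat\pi_{\beta^\star})-R(\pi^\circ)\le\sqrt{3s\varepsilon U}+\max\{\sqrt{3s\varepsilon U},\,8B\varepsilon\}\le4\sqrt{s\varepsilon p}+11\Delta\varepsilon .
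$$

The last step uses $B\le\Delta$ and $\sqrt{3s\varepsilon U}=\sqrt{4s\varepsilon p+6s\varepsilon^2/m}\le2\sqrt{s\varepsilon p}+3\Delta\varepsilon$. ∎

### A.3 Proof of Corollary 3

Since $1\le B\le s/m$, we have $\Delta\le s/m\le2/(Hm)$. Substitute this and $s\le2/H$ into Theorem 2, and use $4\sqrt2\le6$. ∎
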